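# Efficient estimation for semiparametric models from k directional derivatives per observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient estimation in a semiparametric model requires a projection onto the nuisance scores, which involves the adjoint of the score operator. We determine when efficiency is attainable if the loss is a black box that returns at most $k$ directional derivatives per observation. We consider a scalar parameter and a nuisance function on $[0,1]$. The scores are bounded in the supremum norm, and the risk is smooth and strongly convex, with a Hessian that is a multiplication operator plus a smoothing term. Suppose that the nuisance function and the least favorable direction are $\beta$-Hölder. The critical smoothness is then $\frac14(1+1/F_{k+1})$, where $F_j$ are the Fibonacci numbers. Above it we construct an efficient estimator. Below it no procedure is uniformly root-$n$ consistent over this class of losses. If the $k$ directions for an observation must be chosen simultaneously, the critical value is $\frac14(1+1/k)$. Consequently, $n+o(n)$ derivatives in total suffice for every $\beta>1/4$, which is also the threshold when the loss and the data are fully known.

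## 1 Introduction

A semiparametric model has a parameter of interest $\theta$ and an infinite dimensional nuisance parameter $\eta$. Their true values minimize the expectation of a loss $m(Z,\theta,\eta)$. For a likelihood, the efficient score is obtained by removing from the score for $\theta$ its projection onto the nuisance scores [4, 20]. If $B$ maps a direction for $\eta$ to the corresponding derivative of $m$, this projection is
$$\Pi=B(B^*B)^{-1}B^*.$$
Evaluating $B$ takes one numerical differentiation. Evaluating $B^*$ ordinarily takes an analysis of the model.

Imaizumi [13] proposed to avoid this analysis. His method differentiates the loss in one direction at every observation, fits a weighted sum of point evaluations to $B$ by a kernel method, and transposes the fit. The argument given there does not establish that this works. One shared direction does not identify a general operator, and the assumptions that $B$ is compact and $B^*B$ is continuously invertible force a finite dimensional nuisance space. The proposal nevertheless raises a basic question: can a bounded number of derivatives per observation replace knowledge of the model?

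Existing results do not answer it. Automatic constructions of influence functions [8, 10] optimize over the model or use an explicit moment function. With an explicit model, higher order corrections give efficiency down to smoothness $1/4$ for integral functionals [5, 6] and doubly robust functionals [16, 19]. With a black box in dimension $D$, the averaged Kiefer–Wolfowitz estimator of [9] is efficient when it uses $D+1$ loss values per observation. For Euclidean Lipschitz losses, $k$ evaluations per observation reduce the dimension penalty only to order $D/k$ [11]. Related problems are forward gradient descent [7] and operator learning without the adjoint [3].

We answer the question for the class of losses in Assumption 1. Its main feature is that the score is bounded in the supremum norm of the direction, as in logistic, quantile and Cox regression with bounded covariates. Let $\beta$ be the Hölder exponent of the nuisance function and of the least favorable direction, and let $F_1=F_2=1$, $F_{j+1}=F_j+F_{j-1}$. With $k$ derivatives per observation, the critical value of $\beta$ for this class is $(1+\gamma)/4$, where
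$$\gamma=\begin{cases}1/F_{k+1}&\text{if the directions are chosen sequentially,}\\ 1/k&\text{if the directions for each observation are chosen simultaneously.}\end{cases}\tag{1}$$

| $k$ | 1 | 2 | 3 | 4 | 5 | full knowledge |
|---|---|---|---|---|---|---|
| sequential | 1/2 | 3/8 | 1/3 | 3/10 | 9/32 | 1/4 |
| simultaneous | 1/2 | 3/8 | 1/3 | 5/16 | 3/10 | 1/4 |

Thus one derivative per observation suffices for $\beta>1/2$, the range in which Hölder balls satisfy the entropy condition used in [13]. The directions must, however, vary across observations. Each further derivative lowers the threshold.

The main tool is a nearly unbiased representation of a score by a few weighted point evaluations. On a grid of $D$ cells it is computed from $k$ derivatives, and its variance bound is inflated by about $D^\gamma$. It borrows random scaling from precision sampling [2, 15] and repeated localization from adaptive sparse recovery [14]. Our lower bound is related to that of Price and Woodruff [18], who bound the growth of information across adaptive measurements. Those works find the order of the number of measurements needed for constant success probability. Here the number of measurements is fixed, and we need the exact exponent of the success probability together with a negligible bias.

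Section 2 describes the model and Section 3 gives the estimator. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Semiparametric model and directional derivatives

### 2.1 Model

Let $Z_1,\dots,Z_n$ be i.i.d. We regard $x=(\theta,\eta)$ as one function on $\{*\}\cup[0,1]$, with $x(*)=\theta$. This set carries the measure $\mu$, the sum of a unit mass at $*$ and Lebesgue measure. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. Let $e$ be the indicator of $*$, so that $\theta=\langle e,x\rangle$. Norms of finite vectors are written $|\cdot|_1$ and $|\cdot|_2$.

Let $\mathbb B$ be the bounded measurable functions with the supremum norm, and let $\mathcal U=\{x\in\mathbb B:\|x\|_\infty<3\}$. The risk is $M(x)=E[m(Z,x)-m(Z,0)]$. The derivative of $m(z,\cdot)$ at $x$ in direction $u$ is $\dot m(z,x)[u]$, and it is linear in $u$. At a kink we use a fixed subgradient.

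**Assumption 1.** *There are constants $L>1,L_1,L_2,\dots$ and $0<\beta\le1$ such that the following hold for $x,x'\in\mathcal U$ and $u\in\mathbb B$.*

**i. Bounded score.** *We have $|\dot m(z,x)[u]|\le L\|u\|_\infty$ and $E|\dot m(Z,x)[u]|\le L\|u\|_1$, and*
$$E|\dot m(Z,x)[u]-\dot m(Z,x')[u]|\le L\|x-x'\|_\infty\|u\|_\infty.$$

**ii. Smooth risk.** *We have $DM(x)[u]=E\dot m(Z,x)[u]=\langle G(x),u\rangle$, where $G:\mathcal U\to\mathbb B$ has a Fréchet derivative of each order $l\ge1$, with norm at most $L_l$.*

**iii. Hessian.** *The operator $H_x=DG(x)$ satisfies $L^{-1}\|u\|^2\le\langle H_xu,u\rangle\le L\|u\|^2$. For some function $\kappa_x$ with values in $[L^{-1},L]$, we have $\|H_xu-\kappa_xu\|_\infty\le L\|u\|$.*

**iv. Smoothness.** *There are $x_0=(\theta_0,\eta_0)$ and $v_0$ with $G(x_0)=0$, $H_{x_0}v_0=e$, $\|x_0\|_\infty\le1$ and $\|v_0\|_\infty\le L$. Both are $\beta$-Hölder on $[0,1]$ with constant $L$.*

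For fixed constants, let $\mathcal P_\beta$ be the set of pairs of a loss and a distribution that satisfy Assumption 1. Condition iii is the familiar form of an information operator as a multiplication operator plus an integral operator. No smoothness of $\kappa_x$ is required.

### 2.2 Efficient direction and score

The direction $v_0$ is proportional to $(1,-a^*)$, where $a^*$ is the least favorable direction for $\eta$. Put
$$\psi(Z)=-\dot m(Z,x_0)[v_0].$$
We call an estimator *efficient* if it is asymptotically linear with influence function $\psi$.

If $m$ is the negative log-likelihood of a regular, correctly specified model, then $H_{x_0}$ is the information operator. In that case $\psi$ is a score whose covariance with the score in direction $u$ is $u(*)$, so it is the efficient influence function [20, Chapter 25]. For a general loss, $\psi$ is the influence function of the minimizer when the distribution is unrestricted [17].

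#### 2.2.1 Examples

**Partially linear models.** Let $m=\rho(Y,\theta X+\eta(W))$. Suppose that $X$ is bounded, that $W$ has a density bounded above and away from zero, and that $E\operatorname{Var}(X\mid W)>0$. Conditions i–iii hold for the logistic loss, and for the squared loss with bounded $Y$. They also hold for the quantile loss if the conditional density of $Y$ has uniformly bounded derivatives of each order and is uniformly positive on compact sets.

**Cox model.** Let $\eta$ be the log baseline hazard, $Y\in[0,1]$ the follow-up time and $\Delta$ the event indicator. Then
$$m=-\Delta\{\theta X+\eta(Y)\}+e^{\theta X}\int_0^Ye^{\eta(s)}ds.$$
Conditions i–iii hold if $X$ and the hazard are bounded, $P(Y=1)>0$ and $\operatorname{Var}(X\mid Y=1)>0$.

Our procedure is not told which of these forms, if any, the loss has.

### 2.3 Access to the model

A *probe* specifies $(i,x,u)$ and returns the real number $\dot m(Z_i,x)[u]$. A *$k$-probe procedure* accesses the data only through probes, and makes at most $k$ of them for each $i$. It may be randomized, may choose each probe from all earlier answers, and may return to earlier observations. It is *simultaneous* if it submits all probes for an observation at once.

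Throughout, $k$ is fixed, and $\gamma$ is given by (1) according to the type of procedure.

## 3 Method to sample the score operator

### 3.1 Representation by point evaluations

On a grid, a score divided by $L$ is a vector $g\in\mathbb R^D$ with $|g|_1\le1$. A probe is a linear measurement of $g$. We estimate $g$ from $k$ such measurements.

Fix integers $r\ge1$ and $N\ge\log(eD)$, and put
$$R=\lceil D^\gamma\rceil,\qquad p=\frac1{NR},\qquad R_t=R^{F_{t-1}}\quad(2\le t\le k).$$
Let $\chi$ be smooth, odd and supported in $\{1\le|y|\le2\}$, with $\int_1^2\chi(y)y^{-2}dy=1$. Let $\phi$ be smooth and supported in $[-1/4,1/4]$, with $\phi(0)=1$. For $\omega\in[1,2]^k$ with $\omega_1=1$, define
$$\Phi_\omega(y)=\chi(y_1)\prod_{t=2}^k\phi\Big(R_t\Big(\frac{\omega_{t-1}y_t}{y_{t-1}}-\omega_t\Big)\Big),$$
with value zero if some $y_t=0$. Finally, let $c_\lambda$, $\lambda\in\{1/r,2/r,\dots,1\}$, be the weights for which $\sum_\lambda c_\lambda f(\lambda)=f(0)$ for all polynomials $f$ of degree below $r$.

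The estimate is constructed in three steps.

**(a) Randomize.** Draw $\lambda$ uniformly from $\{1/r,\dots,1\}$. Given $\lambda$, make the following draws independently for each $j$. Include $j$ in a set $S$ with probability $\lambda p$, and draw $U_j$ uniformly from $(0,1)$. Set $\omega_{j,1}=1$, and for $t\ge2$ draw a label $\omega_{j,t}$ uniformly from $\{1+i/R_t:0\le i<R_t\}$.

**(b) Measure.** Set $S_1=S_2=S$ and $\hat\omega_1=1$. For $t=1,\dots,k$, measure
$$y_t=\sum_{j\in S_t}\omega_{j,t}\,g_j/U_j.\tag{2}$$
For $t\ge2$, let $\hat\omega_t$ be the label nearest to $\hat\omega_{t-1}y_t/y_{t-1}$, and set $S_{t+1}=\{j\in S_t:\omega_{j,t}=\hat\omega_t\}$.

**(c) Output.** Return $\hat g=0$ if some $y_t=0$ or if $|S_{k+1}|>r$. Otherwise return
$$\hat g_j=\frac{rc_\lambda}{\lambda p}\,\Phi_{\hat\omega}(y)\,1\{j\in S_{k+1}\}.$$

In the simultaneous version, take $R_t=R$ and sum over $S$ in (2) for every $t$.

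**Lemma 1.** *Let $|g|_1\le1$. The vector $\hat g$ has at most $r$ nonzero entries. For a constant $C$ depending only on $k$ and $r$,*
$$|\hat g_j|\le CND^\gamma,\qquad |E\hat g_j-g_j|\le C\Big(\frac{\log(eD)}N\Big)^r,\qquad E\hat g_j^2\le CND^\gamma\Big(|g_j|+\frac1D\Big).$$

The Fibonacci numbers arise as follows. If measurement $t$ involves a fraction $q_t$ of the coordinates, the interference with its dominant term is of order $q_t$. The ratio $y_t/y_{t-1}$ is only as accurate as the older measurement, so it resolves about $1/q_{t-1}$ labels. Hence $q_{t+1}\approx q_tq_{t-1}$. The weights $c_\lambda$ remove the bias by Richardson extrapolation to zero interference.

### 3.2 Operator estimation

Let $V_t$ be the functions that are constant on each dyadic interval of length $2^{-t}$, with an arbitrary value at $*$. Let $P_t$ be the orthogonal projection onto $V_t$.

Assume $\beta>(1+\gamma)/4$. For a small $c>0$, choose levels $T_0$ and $T$ with
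$$2^{T_0}\asymp n^{1/(2\beta+1+\gamma)},\qquad 2^T\asymp n^{(1-10c)/(1+\gamma)},$$
and put
$$\sigma_t=n^{4c-1/2}2^{t\gamma/2},\qquad\tau_t=2^{t/2}\sigma_t,\qquad\epsilon=n^{4c}2^{-T_0\beta}.$$
Then $\tau_T\asymp n^{-c}$ and $\tau_{T_0}\asymp\epsilon$. We fix $c$ so small that $T_0\le T$ and
$$2^{-2T\beta}+\epsilon^3+\sigma_{T_0}\epsilon+\sigma_T\epsilon^2=O(n^{-1/2-c}).\tag{3}$$
This is possible because at $c=0$ each term is polynomially smaller than $n^{-1/2}$. For the first two terms this is equivalent to $4\beta>1+\gamma$. For the third it follows from $\beta>\gamma/2$, and the fourth is $O(n^{-1/4-1/3})$.

Take $N=\lceil n^c\rceil$ and $r=\lceil4/c\rceil$. Let $I_j$ be the $2^t+1$ cells of level $t$, including $\{*\}$. To estimate $P_tG(x)$, use $\lfloor n^{1-c}\rfloor$ new observations. For each of them, apply Section 3.1 to $g_j=\dot m(Z,x)[1_{I_j}]/L$. Let $\hat G_t(x)$ be the average of the functions
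$$L\sum_j\hat g_j1_{I_j}/\mu(I_j).$$

Derivatives of $G$ are estimated by interpolation. For $\|u\|_\infty\le2$, compute $\hat G_t(x+in^{-c}u)$ for $i=0,\dots,r$, each from new observations. Differentiate the interpolating polynomial once or twice at zero. After normalizing the directions and polarizing the second derivative, this gives estimates
$$\hat G^1_t(x)[u_1]\ \text{ of }\ P_tDG(x)[u_1],\qquad \hat G^2_t(x)[u_1,u_2]\ \text{ of }\ P_tD^2G(x)[u_1,u_2].$$
Write $\hat G_t^0=\hat G_t$.

An event holds *with overwhelming probability* (w.o.p.) if, conditionally on the past, it fails with probability $o(n^{-A})$ for every $A$, uniformly over $\mathcal P_\beta$.

**Lemma 2.** *Let $t\le T$ and $l\in\{0,1,2\}$. Let $x,u,u_1,\dots,u_l\in\mathbb B$ be determined before the estimate is computed, with $\|x\|_\infty\le2$. The error $\zeta$ of $\hat G_t^l(x)[u_1,\dots,u_l]$ satisfies, w.o.p.,*
$$|\langle\zeta,u\rangle|\le\sigma_t\|u\|\prod_i\|u_i\|_\infty,\qquad\|\zeta\|_\infty\le\tau_t\prod_i\|u_i\|_\infty.$$

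Given $\bar x$ with $\|\bar x\|_\infty\le2$, write $H=H_{\bar x}$, and let $H_t$ be the restriction of $P_tH$ to $V_t$. Define $\operatorname{Solve}_t(w,f)$ as the result of $\lceil\log^2n\rceil$ iterations of
$$w\leftarrow w-L^{-1}\big(\hat G_t^1(\bar x)[w]-P_tf\big).$$

**Lemma 3.** *The operators $H_t^{-1}$ are uniformly bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$. For $t\le T$,*
$$\operatorname{Solve}_t(w,f)=w+H_t^{-1}P_t(f-Hw)+\varrho,\qquad\varrho\in V_t.$$
*If $w,f,u$ are determined beforehand and $b=\|w\|_\infty+\|f\|_\infty$, then w.o.p. $|\langle\varrho,u\rangle|\le Cb\sigma_t\|u\|$ and $\|\varrho\|_\infty\le Cb\tau_t$.*

### 3.3 Estimator and its theory

Each estimate below uses new observations.

1. **Pilot.** Start at $x=0$ and repeat $\lceil\log^2n\rceil$ times: replace $x$ by $x-L^{-1}\hat G_{T_0}(x)$, clipped pointwise to $[-2,2]$. Call the result $\bar x=(\bar\theta,\bar\eta)$.

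2. **Preliminary direction.** Compute $\hat v=\operatorname{Solve}_T(0,e)$.

3. **Curvature correction.** Set $\hat y_{-1}=0$. For $t=0,\dots,T$, compute
$$\hat y_t=\operatorname{Solve}_t\big(0,-\hat G_t(\bar x)\big),\qquad f_t=e-\tfrac12\hat G_t^2(\bar x)[\hat v,\hat y_t+\hat y_{t-1}].$$

4. **Sweep from fine to coarse.** Set $w_{T+1}=0$. For $t=T,T-1,\dots,0$, compute $w_t=\operatorname{Solve}_t(w_{t+1},f_t)$.

5. **Update.** With $\mathcal I$ the set of unused observations, return
$$\hat\theta=\bar\theta-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\dot m(Z_i,\bar x)[w_0].$$

The order in step 4 matters. It ensures that each level of the pilot error is paired only with the noise of the same level.

**Theorem 1.** *Let $(1+\gamma)/4<\beta\le1$. The estimator above is a $k$-probe procedure, and it is simultaneous if the simultaneous version of Section 3.1 is used. It makes $n+o(n)$ probes in total. Uniformly over $\mathcal P_\beta$,*
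$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_P(1).$$
*The sample variance of the answers in step 5 is uniformly consistent for $E\psi^2$.*

Since $\gamma\to0$ as $k\to\infty$, we obtain the following.

**Corollary 1.** *For every $\beta\in(1/4,1]$, efficient estimation over $\mathcal P_\beta$ is possible with $n+o(n)$ directional derivatives in total and a bounded number per observation.*

## 4 Lower bounds

The obstruction is the difficulty of locating one point evaluation among smaller terms of all scales.

Let $D$ be a power of two. For $i=0,\dots,\log_2D$, let $\mathcal S_i$ be independent uniformly random subsets of $\{1,\dots,D\}$ of size $2^i$. Define
$$b_j=\sum_i2^{-i}1\{j\in\mathcal S_i\},\qquad\xi_j=A\,1\{j=J\}+b_j\varepsilon_j.\tag{4}$$
Here $J$ is uniform on $\{1,\dots,D\}$, and $A,\varepsilon_1,\dots,\varepsilon_D$ are standard normal. These variables are independent of each other and of the subsets.

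**Lemma 4.** *For large $D$, any guess $\hat J$ based on $k$ linear measurements of $\xi$ satisfies*
$$P(\hat J=J)\le(\log D)^CD^{-\gamma},$$
*where $C$ depends only on $k$. Here $\gamma=1/F_{k+1}$ for adaptive measurements and $\gamma=1/k$ for simultaneous ones.*

**Theorem 2.** *Let $L,L_1\ge13$ and $0<\beta<(1+\gamma)/4$. There is $c>0$ such that every sequence of $k$-probe procedures of the type specified in (1) satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_\beta}P\big(|\hat\theta-\theta_0|\ge n^{-1/2+c}\big)\ge\frac12.$$
*For $\beta<1/4$, the same holds for all estimators, including those that know the loss and the data.*

The proof uses one fixed quadratic loss, which is not a log-likelihood. The last assertion is the classical barrier for quadratic functionals [5].

Sharing the directions among all observations, as in [13], is much more costly.

**Proposition 1.** *Let $L,L_1\ge13$ and $0<\beta\le1$. Suppose that a procedure uses at most $K$ adaptively chosen pairs $(x,u)$, each on any number of observations. For large $K$ and some $c>0$,*
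$$\sup_{\mathcal P_\beta}P\big(|\hat\theta-\theta_0|\ge cK^{-2\beta-1/2}(\log K)^{-2}\big)\ge\frac12.$$

Root-$n$ estimation therefore needs polynomially many distinct pairs $(x,u)$.

## 5 Conclusion

For losses satisfying Assumption 1, $k$ directional derivatives per observation give efficiency above smoothness $\frac14(1+1/F_{k+1})$. They do not give uniform root-$n$ consistency below it. Whenever $\beta>1/4$, about one derivative per observation on average replaces knowledge of the score operator and its adjoint.

We have not treated the boundary value of $\beta$, or decided whether the lower bound persists within correctly specified likelihood models. The results are asymptotic, and we have not studied the finite sample behavior of the estimator.

## A Proof of Lemma 1

We first treat the sequential version. Two elementary facts are used. First, $R_2\cdots R_{t-1}=R^{F_t-1}$ for $1\le t\le k+1$. Second, splitting at $U_l=1/D$ gives, for $K\ge1$,
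$$\sum_lE\min(1,K|g_l|/U_l)\le K(1+\log D)+1\le2K\log(eD).\tag{5}$$

The bounds on the support and the size of $\hat g$ are immediate.

On the support of $\Phi_\omega$, successive ratios of the numbers $y_t/\omega_t$ lie in $[3/4,5/4]$. Hence $c_0\le|y_t|/\omega_t\le C$ there, with $c_0=(3/4)^k$. Thus $\Phi_\omega$ is smooth, and for $|\nu|\le r$,
$$\|\partial^\nu\Phi_\omega\|_\infty\le C\prod_tR^{F_t\nu_t}.\tag{6}$$

**Removing the adaptivity.** For $j\in S$, define
$$y_t^j=\sum_{l\in S}1\{\omega_{l,s}=\omega_{j,s}\text{ for all }s<t\}\,\omega_{l,t}g_l/U_l.$$
If $j\in S_{k+1}$, then $\hat\omega=\omega_j$ and $y=y^j$. Conversely, if $j\in S$ and $\Phi_{\omega_j}(y^j)\ne0$, induction on $t$ shows that the decoder selects the labels of $j$. Therefore, before truncation at $|S_{k+1}|>r$,
$$\hat g_j=\frac{rc_\lambda}{\lambda p}1\{j\in S\}\,\Phi_{\omega_j}(y^j).$$

Given $j\in S$, the number of other members of $S$ with the same labels is binomial with mean at most $1/N$. It is at least $r$ with probability at most $N^{-r}$. So the truncation changes $E\hat g_j$ by at most $CN^{-r}$, and we ignore it from now on.

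**Bias.** Condition on $j\in S$, $U_j$ and $\omega_j$. Then
$$y^j=\omega_jg_j/U_j+\sum_{l\ne j}1\{l\in S\}z_l,$$
where the vectors $z_l$ are independent of each other and of $S$. Let $\pi(\lambda)$ be the conditional mean of $\Phi_{\omega_j}(y^j)$ for inclusion probability $\lambda p$. It is a polynomial in $\lambda$, with $\pi(0)=\chi(g_j/U_j)$.

Write $\Delta_zf=f(\cdot+z)-f$. Then $\pi(\lambda)$ is $\prod_{l\ne j}(I+\lambda p\,E\Delta_{z_l})\Phi_{\omega_j}$ evaluated at $\omega_jg_j/U_j$. The factors commute, and each is an averaging operator for $\lambda\in[0,1]$. Put $|z|_*=\sum_tR^{F_t}|z_t|$. By (6), an $r$-fold difference of $\Phi_{\omega_j}$ is bounded by $C$ times the product of the numbers $\min(1,|z|_*)$ over its increments. Differentiating the product gives
$$\sup_{[0,1]}|\pi^{(r)}|\le C\Big(p\sum_{l\ne j}E\min(1,|z_l|_*)\Big)^r.$$

Coordinate $t$ of $z_l$ vanishes unless the earlier labels of $l$ match those of $j$, which has probability $R^{1-F_t}$. By (5), the expression in parentheses is at most
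$$Cp\sum_tR^{1-F_t}R^{F_t}\log(eD)\le C\log(eD)/N.$$
Taylor's theorem gives $|\sum_\lambda c_\lambda\pi(\lambda)-\pi(0)|\le C(\log(eD)/N)^r$. Finally, $E\chi(g_j/U_j)=g_j$ by a change of variables, since $|g_j|\le1$.

**Second moment.** It suffices to show that
$$P\big(\Phi_{\omega_j}(y^j)\ne0\mid j\in S\big)\le C(|g_j|+1/D).$$
The event $|g_j|/U_j>c_0/2$ has probability at most $C|g_j|$. Outside it, a nonzero value requires the terms $l\ne j$ of $y_k^j$ to have a sum of absolute value at least $c_0/2$. By (5), this has probability at most $CpR^{1-F_k}\log(eD)\le CR^{-F_k}$. This finishes the case $k=1$.

For $k\ge2$, neither that sum nor $y_{k-1}^j$ depends on $\omega_{j,k}$. When $|y^j_{k-1}|\ge c_0\omega_{j,k-1}$, the argument of the last factor $\phi$ is affine in $\omega_{j,k}$, with slope at least $R_k/2$ in absolute value. So at most two of the $R_k$ labels give a nonzero value. The probability is therefore at most $CR^{-F_k-F_{k-1}}\le C/D$.

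**Simultaneous version.** Here $y^j=y$, and the bias argument applies with $|z|_*=R\sum_t|z_t|$. When $|g_j|/U_j\le c_0/2$, a nonzero value requires the other terms of $y_1$ to have a sum of absolute value at least $c_0/2$. This has probability at most $C/R$. Each of the $k-1$ labels must then, successively, take one of at most two values. The probability is at most $CR^{-k}\le C/D$. ∎

## B Proofs of Lemmas 2 and 3

**Lemma 2.** Assumption 1-i gives $|g|_1\le1$ and $E|g_j|\le\mu(I_j)$. We may take $u\in V_t$, with cell values $u(I_j)$.

Put $\Omega=N2^{t\gamma}$. By Lemma 1 and the Cauchy–Schwarz inequality on the support of $\hat g$, the variable $\sum_j\hat g_ju(I_j)$ has second moment at most $C\Omega\|u\|^2$. Its absolute value is at most $C\Omega2^{t/2}\|u\|$, and its bias is $O(\|u\|/n)$.

Since $\Omega2^t\le n^{1-c}$ for large $n$, Bernstein's inequality bounds the error of the average by
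$$C(\log^2n)\,n^{c-1/2}2^{t\gamma/2}\|u\|\qquad\text{w.o.p.}$$
Interpolation multiplies this by at most $Cn^{2c}$. By Assumption 1-ii it adds a bias $O(n^{-c(r-1)})$ in the supremum norm. This proves the first bound. The second follows by taking $u=1_{I_j}/\mu(I_j)$ for all $j$. ∎

**Lemma 3.** With $q=1-L^{-2}$, Assumption 1-iii gives
$$\|u-H_xu/L\|\le q\|u\|,\qquad\|u-H_xu/L\|_\infty\le q\|u\|_\infty+\|u\|.\tag{7}$$
The projection $P_t$ is a contraction in both norms. So the operator $\mathcal A=I-H_t/L$ on $V_t$ satisfies $\|\mathcal A^i\|\le q^i$ and $\|\mathcal A^i\|_{\infty\to\infty}\le C(1+i)q^i$. The Neumann series now bounds $H_t^{-1}$.

Let $w^i$ be the iterates, let $w^*=w+H_t^{-1}P_t(f-Hw)$, and let $\zeta_i$ be the estimation error in iteration $i$. Then $w^i-w^*\in V_t$, and
$$w^i-w^*=\mathcal A^i(w-w^*)-L^{-1}\sum_{s<i}\mathcal A^{i-1-s}\zeta_s.$$
Since $\|\zeta_s\|_\infty\le\tau_t\|w^s\|_\infty$ and $\tau_t\le\tau_T\to0$, induction gives $\|w^i\|_\infty\le Cb$ w.o.p.

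Take the inner product of the last display with $u$, and apply Lemma 2 with the test functions $\mathcal A^{i-1-s}P_tu$. The initial term is negligible for $i\ge\log^2n$. This proves the first bound on $\varrho$. The second follows as in Lemma 2. ∎

## C Proof of Theorem 1

Steps 1–4 of the procedure use $O(n^{1-c}\log^3n)$ observations, with at most $k$ probes each. Step 5 uses one probe per observation. This proves the counts. Until the last part of the proof, all bounds hold w.o.p., and remainders of functions are measured in $\|\cdot\|_\infty$.

**Sieve solutions and pilot.** Let $\Psi_t(x)$ be $x-L^{-1}P_tG(x)$ clipped to $[-2,2]$. On $\{x\in V_t:\|x\|_\infty\le2\}$, integration of (7) gives
$$\|\Psi_t(x)-\Psi_t(x')\|\le q\|x-x'\|,\qquad\|\Psi_t(x)-\Psi_t(x')\|_\infty\le q\|x-x'\|_\infty+\|x-x'\|.\tag{8}$$
So $\Psi_t$ has a unique fixed point $x^{(t)}$. We have $P_tx_0-x_0=O(2^{-t\beta})$, and hence $\Psi_t(P_tx_0)-P_tx_0=O(2^{-t\beta})$. Applying the two inequalities of (8) in turn gives $x^{(t)}-x_0=O(2^{-t\beta})$. For large $t$ the clipping is therefore inactive, and $P_tG(x^{(t)})=0$.

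The pilot iterates $\Psi_{T_0}$ with errors $O(\tau_{T_0})$. By (8), $\bar x-x_0=O(\epsilon)$.

Since $H_{x_0}v_0=e$, Taylor's theorem gives
$$\langle e,x^{(T)}-x_0\rangle=\langle v_0-P_Tv_0,G(x^{(T)})\rangle+O(2^{-2T\beta})=O(2^{-2T\beta}).\tag{9}$$

**Second order expansion.** Put $Q[u_1,u_2,u_3]=\langle D^2G(\bar x)[u_1,u_2],u_3\rangle$. This form is symmetric, being the third derivative of $M$. The symmetric operator $P_TD^2G(\bar x)[u_1,\cdot]$ on $V_T$ has norm at most $L_2\|u_1\|_\infty$ with respect to $\|\cdot\|_\infty$. The same bound therefore holds for its eigenvalues, and
$$\|P_TD^2G(\bar x)[u_1,u_2]\|\le L_2\|u_1\|_\infty\|u_2\|\qquad(u_2\in V_T).\tag{10}$$

Define
$$v=H_T^{-1}e,\qquad y_t=-H_t^{-1}P_tG(\bar x),\qquad y=y_T,\qquad y_{-1}=0,\qquad d_t=y_t-y_{t-1}.$$
Lemma 3 gives $y_t=O(\epsilon)$. It also gives
$$v-P_Tv_0=H_T^{-1}P_T(H_{x_0}v_0-HP_Tv_0)=O(\epsilon).$$

Let $\delta=x^{(T)}-\bar x=O(\epsilon)$. Expanding $P_TG(\bar x+\delta)=0$ yields
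$$\delta=y-\tfrac12H_T^{-1}P_TD^2G(\bar x)[\delta,\delta]+O(\epsilon^3).$$
Thus $\delta=y+O(\epsilon^2)$, and by (9),
$$\theta_0-\bar\theta=\langle e,y\rangle-\tfrac12Q[v,y,y]+O(\epsilon^3+2^{-2T\beta}).\tag{11}$$

Let $\Pi_t=H_t^{-1}P_tH$. This is the orthogonal projection onto $V_t$ for the inner product $\langle H\cdot,\cdot\rangle$, and $y_t=\Pi_ty$. For $t>T_0$ we have $\bar x\in V_{t-1}$, so the distance from $y$ to $V_{t-1}$ is $O(2^{-t\beta}+\epsilon^2)$. The same bound holds for $\|d_t\|$. For $t\le T_0$ we use $\|d_t\|\le C\epsilon$. Since $\beta>\gamma/2$, it follows that for all $t\le T$,
$$\sigma_t\|d_t\|\le C(\sigma_{T_0}\epsilon+\sigma_T\epsilon^2).\tag{12}$$

**Consistency of the direction.** By Lemmas 2 and 3, for any $u$ determined before the respective computation,
$$|\langle\hat v-v,u\rangle|\le C\sigma_T\|u\|,\qquad|\langle\hat y_t-y_t,u\rangle|\le C\sigma_t\|u\|.\tag{13}$$
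Both errors are $O(\tau_T)$, so $f_t-e=O(\epsilon+\tau_T)$.

Let $\varrho_t$ be the remainder of Lemma 3 at level $t$ of the sweep, and put $\iota_t=H_t^{-1}(f_t-e)+\varrho_t$. Then
$$w_t-v=(I-\Pi_t)(w_{t+1}-v)+\iota_t.$$
The projections are nested and $\Pi_Tv=v$, so
$$w_t-v=\iota_t+\sum_{t<s\le T}(I-\Pi_{s-1})\iota_s.$$
The $\Pi_s$ are uniformly bounded in the supremum norm. Downward induction with Lemma 3 therefore gives $w_t-v=O((\epsilon+\tau_T)\log n)$. In particular, all $w_t$ are bounded and $\|w_0-v_0\|_\infty\to0$.

**Bias of the update.** For $t\ge1$ we have $w_0-w_t\in V_{t-1}$, and $d_t$ is $H$-orthogonal to $V_{t-1}$. Hence, for every $t\ge0$,
$$\langle Hw_0,d_t\rangle=\langle Hw_t,d_t\rangle=\langle f_t,d_t\rangle+\langle\varrho_t,Hd_t\rangle.$$
Since $d_t$ is determined by $\bar x$, the last term is $O(\sigma_t\|d_t\|)$ by Lemma 3.

In $\langle f_t,d_t\rangle$ we make three replacements in order.

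- Replacing $\hat G_t^2$ by $P_tD^2G$ costs $O(\sigma_t\|d_t\|)$, by Lemma 2.
- Replacing $\hat y_t+\hat y_{t-1}$ by $y_t+y_{t-1}$ costs $O(\sigma_t\|d_t\|)$, by (10) and (13). Here we use that $\hat v$ was computed first.
- Replacing $\hat v$ by $v$ costs $O(\sigma_T\epsilon^2)$, again by (10) and (13).

By symmetry, $Q[v,y_t+y_{t-1},d_t]=Q[v,y_t,y_t]-Q[v,y_{t-1},y_{t-1}]$. Summing over $t$ and using (12), we get
$$-\langle G(\bar x),w_0\rangle=\langle Hw_0,y\rangle=\langle e,y\rangle-\tfrac12Q[v,y,y]+O\big((\sigma_{T_0}\epsilon+\sigma_T\epsilon^2)\log n\big).$$
Together with (3) and (11), this gives
$$\bar\theta-\langle G(\bar x),w_0\rangle=\theta_0+o(n^{-1/2}).\tag{14}$$

**The final average.** Condition on steps 1–4. By (14), the conditional mean of $\hat\theta$ is $\theta_0+o(n^{-1/2})$. By Assumption 1-i,
$$E\big(\dot m(Z,\bar x)[w_0]+\psi(Z)\big)^2\le C\big(\|w_0-v_0\|_\infty^2+\|\bar x-x_0\|_\infty\big)\to0.$$
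Chebyshev's inequality gives
$$\hat\theta-\theta_0=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\psi(Z_i)+o_P(n^{-1/2}).$$
Since $|\mathcal I|/n\to1$, the average may be taken over all $n$ observations. The answers in step 5 are bounded, so the same mean square bound gives the consistency of their sample variance. ∎

## D Proof of Lemma 4

Write $\ell=\log D$. We may assume that the procedure is deterministic and that its measurement vectors are orthonormal. Let $E_t$ be the span of the first $t$ of them. It is determined by the first $t-1$ answers.

Put $|f|_b^2=\sum_jb_j^2f_j^2$, and note that $1/D\le b_j\le2$. Call a subspace *good* if all its elements satisfy
$$|f|_b\ge|f|_1/(8D\ell^3).$$

**The span is good.** Fix $f$, and let $|f|_{(a)}$ be its $a$-th largest absolute coordinate. For some $a$ we have $a|f|_{(a)}\ge|f|_1/(2\ell)$. Take the least $i$ with $2^i\ge\min(D,D\ell^2/a)$. With probability at least $1-e^{-\ell^2}$, the set $\mathcal S_i$ contains one of the $a$ largest coordinates. In that case
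$$|f|_b\ge2^{-i}|f|_{(a)}\ge|f|_1/(4D\ell^3).$$
Apply this to a $D^{-2}$-net of the $|\cdot|_1$ unit sphere of a fixed $k$-dimensional subspace. Since $|f|_b\le2|f|_1$, that subspace is good with probability at least $1-(3D^2)^ke^{-\ell^2}$.

Given $(b,J)$, the vector $\xi$ is centered Gaussian with covariance between $D^{-2}I$ and $5I$. The density of the answers at a point $y$ equals the Gaussian density computed with the measurement vectors frozen at their values for $y$. It is therefore at most $(\sqrt5D)^k$ times the $N(0,5I_k)$ density, which does not depend on $b$. Consequently, for large $D$,
$$P(E_k\text{ is not good})\le(\sqrt5D)^k(3D^2)^ke^{-\ell^2}\le1/D.$$

**Growth of the likelihood ratio.** Now condition on $b$. Let $h_1,\dots,h_k$ be the Gram–Schmidt orthonormalization of the measurement vectors in $|\cdot|_b$. The answers are equivalent to
$$z_t=Ah_t(J)+\nu_t,$$
where the $\nu_t$ are independent standard normal variables, independent of $(A,J)$.

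Put $s_0=0$ and $s_t(j)^2=\sum_{i\le t}h_i(j)^2$. If $E_t$ is good, then
$$\frac1D\sum_js_t(j)\le\frac1D\sum_{i\le t}|h_i|_1\le8k\ell^3.\tag{15}$$

Let $\pi_0(z)=\{2(e+|z|)\log^2(e+|z|)\}^{-1}$, a probability density on $\mathbb R$. Let $\Lambda_t$ be the density of $(z_1,\dots,z_t)$ given $J$, divided by $\prod_{i\le t}\pi_0(z_i)$. Set $\Lambda_0=1$.

Given $J$ and the first $t-1$ answers, $A$ is Gaussian with variance $1/(1+s_{t-1}(J)^2)$. So $z_t$ is Gaussian with variance at least
$$\frac{1+h_t(J)^2}{1+s_{t-1}(J)^2}.$$
Outside an event of probability $O(1/D)$, all of $|A|,|\nu_1|,\dots,|\nu_k|$ are at most $\ell$. Then $|z_t|\le\ell(1+|h_t(J)|)$. Since also $|h_t(J)|\le D$, we obtain
$$\Lambda_t\le C\ell^3\,(1+s_{t-1}(J))\,\Lambda_{t-1}.\tag{16}$$

**The recursion.** The function $s_t$ and the goodness of $E_t$ are determined by the first $t-1$ answers. Changing the law of these answers to the product of $\pi_0$ and using (15), we get
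$$E\Big[1\{E_t\text{ good}\}\frac{1+s_t(J)}{\Lambda_{t-1}}\Big]\le C\ell^3.$$
Let $p=D^{-\gamma}$. By Markov's inequality, outside an event of probability $C\ell^3p$ we have $1+s_t(J)\le\Lambda_{t-1}/p$ for all $t\le k$.

Put $\lambda_t=\Lambda_t/p$. By (16),
$$\lambda_0=1/p,\qquad\lambda_1\le C\ell^3/p,\qquad\lambda_t\le C\ell^3\lambda_{t-1}\lambda_{t-2}\quad(t\ge2).$$
Hence $\Lambda_k\le\ell^Cp^{1-F_{k+1}}=\ell^CpD$.

The same change of measure gives $P(\hat J=J,\ \Lambda_k\le\lambda)\le\lambda/D$ for every $\lambda$. Adding the probabilities of the exceptional events proves the adaptive bound.

For simultaneous measurements, $s_k$ does not depend on the answers. By (15), $1+s_k(J)\le1/p$ outside an event of probability $C\ell^3p$. Then (16) gives $\Lambda_k\le\ell^Cp^{1-k}=\ell^CpD$, and we conclude in the same way. ∎

## E Proof of Theorem 2

**The models.** Let $D$ be a power of two with $D\asymp n^{(1+5c)/(1+\gamma)}$, and put $\rho=n^{-1/4+c}$ and $\ell=\log D$. For small $c$ and large $n$, we have $\rho\le\min(D^{-\beta},1/4)$ and $D\le n^{1-c}$.

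Let $P_0$ be the law of the variables in (4). For $u\in\{-1,1\}^D$, let $P_u$ have density $1+\rho u_J\operatorname{sgn}A$ with respect to $P_0$. Let $\varphi_j$ be the tent function of height one on the $j$-th interval of length $1/D$. The observation is the function
$$Z=\ell^{-3}D\sum_j\xi_j\varphi_j,$$
replaced by zero if $|A|$ or some $|\varepsilon_j|$ exceeds $\ell$. Since $\sum_jb_j=1+\log_2D$, for large $n$ we have $\int|Z|\le1$ and $\sup_wE|Z(w)|\le1$. By symmetry of the noise,
$$a:=E_uZ=c_n\rho\ell^{-3}\sum_ju_j\varphi_j,\qquad c_n\to\sqrt{2/\pi}.$$
Under $P_0$ we have $a=0$. We extend $a$ by $a(*)=0$.

Use the loss
$$m(Z,x)=\tfrac12\|x\|^2-(1+\theta)\int_0^1Z(w)\eta(w)\,dw.\tag{17}$$
Direct calculation gives
$$H=I-e\otimes a-a\otimes e,\qquad\theta_0=\frac{\|a\|^2}{1-\|a\|^2},\qquad\eta_0=(1+\theta_0)a,\qquad v_0=\frac{e+a}{1-\|a\|^2}.$$
The supremum norm and the $\beta$-Hölder constant of $a$ tend to zero, and Assumption 1-i holds with $L=13$. So all these models belong to $\mathcal P_\beta$ for large $n$.

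Under $P_0$ we have $\theta_0=0$. Under every $P_u$, $\theta_0$ takes the same value, which is of order $n^{-1/2+2c}\ell^{-6}$.

With probability tending to one, no observation is replaced by zero, so we may ignore the replacement. Each probe is then one linear measurement of $\xi$. Let $\bar P$ denote the mixture over a uniformly distributed $u$. It suffices to show that the Kullback–Leibler divergence $\mathrm{KL}(\bar P\|P_0)$ between the laws of the answers tends to zero.

**Likelihood of the answers.** We may take the procedure to be deterministic and pad it to $nk$ probes. Let $\mathcal F_t$ be generated by the first $t$ answers, and let $i_t$ be the observation probed at time $t$.

Given $\mathcal F_t$, the observations remain independent, each conditioned on its own measurements. Define
$$\pi_{i,t}(j)=P_0(J_i=j\mid\mathcal F_t),\qquad\alpha_{i,t}(j)=E_0[1\{J_i=j\}\operatorname{sgn}A_i\mid\mathcal F_t].$$
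These change only when observation $i$ is probed. On $\mathcal F_t$, the likelihood ratio of $P_u$ to $P_0$ is $\prod_i(1+\rho\,u\cdot\alpha_{i,t})$.

Abbreviate $\alpha_t^-=\alpha_{i_t,t-1}$ and $\alpha_t^+=\alpha_{i_t,t}$. Relative to $P_0$, the conditional density of answer $t$ under $P_u$ is
$$\frac{1+\rho\,u\cdot\alpha_t^+}{1+\rho\,u\cdot\alpha_t^-}\in[1/2,2].\tag{18}$$

We have $|\alpha_{i,t}|_2^2\le\max_j\pi_{i,t}(j)$. Changing the law of observation $i$ alone from $P_u$ to $P_0$ changes expectations of nonnegative variables by a factor of at most two. After this change, regard the other observations as internal randomness of a procedure that measures $\xi_i$ at most $k$ times. The expected maximum of $\pi_i$, before or after any of these measurements, is the success probability of a guess of $J_i$. Lemma 4 therefore gives, uniformly in $u$,
$$E_u\sum_t\big(|\alpha_t^-|_2^2+|\alpha_t^+|_2^2\big)\le W:=n\ell^CD^{-\gamma}.\tag{19}$$

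**Information about the signs.** Let $u^j$ be $u$ with coordinate $j$ reversed. Reversing that coordinate changes (18) by at most $C\rho(|\alpha_t^-(j)|+|\alpha_t^+(j)|)$. Use the chain rule, and bound each conditional divergence by the $\chi^2$ divergence. With (19), this gives
$$\sum_j\mathrm{KL}(P_u\|P_{u^j})\le C\rho^2W.$$

Put $\beta_j=\bar E[u_j\mid\mathcal F_{nk},u_{-j}]$. If $p_+$ and $p_-$ are the densities of the answers for the two values of $u_j$, then
$$\bar E[\beta_j^2\mid u_{-j}]=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2.$$
The right side is at most the divergence in either direction. So the martingales $X_{t,j}=\bar E[\,|\beta_j|\mid\mathcal F_t]$ satisfy, by Doob's inequality,
$$\sum_j\bar E\max_tX_{t,j}^2\le C\rho^2W.\tag{20}$$

**Divergence of the mixture.** By (18), the conditional density of answer $t$ under $\bar P$ is $1+\rho\,\omega_t\cdot(\alpha_t^+-\alpha_t^-)$, where
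$$\omega_t=\bar E\Big[\frac{u}{1+\rho\,u\cdot\alpha_t^-}\,\Big|\,\mathcal F_{t-1}\Big].$$
To bound coordinate $j$ of $\omega_t$, remove coordinate $j$ from the denominator and then condition on $(\mathcal F_{nk},u_{-j})$. This gives
$$|\omega_t(j)|\le C\big(X_{t-1,j}+\rho|\alpha_t^-(j)|\big).$$

Under $P_0$, $\alpha_t^+-\alpha_t^-$ is a martingale increment. The conditional $\chi^2$ divergence is therefore at most
$$\rho^2\sum_j\omega_t(j)^2\,\pi_{i_t,t-1}(j).$$
Also, $\pi_{i_t,t-1}(j)\le2\bar P(J_{i_t}=j\mid\mathcal F_{t-1})$. With $n_j=\#\{i:J_i=j\}$, the chain rule and (19) give
$$\mathrm{KL}(\bar P\|P_0)\le Ck\rho^2\,\bar E\sum_jn_j\max_tX_{t,j}^2+C\rho^4W.$$

Each $n_j$ is binomial with mean $n/D\ge n^c$. Hence $\max_jn_j\le2n/D$ outside an event of probability $o(1/n)$. Using $X_{t,j}\le1$ on that event and (20) outside it, we obtain
$$\mathrm{KL}(\bar P\|P_0)\le C\rho^4\frac nDW+o(1)\le\ell^Cn^2\rho^4D^{-1-\gamma}+o(1)\to0.$$
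By Pinsker's inequality, the error probabilities of any test between $P_0$ and $\bar P$ sum to at least $1-o(1)$. This proves the first assertion.

**Full knowledge.** For $\beta<1/4$, use the same models with $D\asymp n^{1+5c}$, and reveal all the variables. With $u,u'$ independent and uniform, the usual second moment calculation [12] gives
$$1+\chi^2(\bar P\|P_0)=E\big(1+\rho^2\,u\cdot u'/D\big)^n\le\exp\big(n^2\rho^4/(2D)\big)\to1.$$
The conclusion follows as before. ∎

The step from information about individual signs to a testing bound follows an idea of Acharya et al. [1].

## F Proof of Proposition 1

Take a power of two $D\in[2K,4K)$, and use the loss (17). Let every observation equal
$$a=D^{-\beta}(\log D)^{-1}\sum_j\varepsilon_j\varphi_j,$$
with a standard normal prior on $\varepsilon\in\mathbb R^D$. The model belongs to $\mathcal P_\beta$ with prior probability tending to one.

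Each pair $(x,u)$ reveals one linear measurement of $\varepsilon$, and we may assume that $K$ linearly independent measurements are made. Given the answers, $|\varepsilon|_2^2$ is a known number plus a $\chi^2_{D-K}$ variable, whose density is at most $CD^{-1/2}$.

We have $\|a\|^2=\frac13D^{-2\beta-1}(\log D)^{-2}|\varepsilon|_2^2$, and $\theta_0$ has derivative at least one as a function of $\|a\|^2$. For small $c$, any interval of length $2cK^{-2\beta-1/2}(\log K)^{-2}$ therefore contains $\theta_0$ with posterior probability at most $1/4$. The claim follows. ∎
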